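# Entropy accumulation from the purifying system

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much machinery is needed to prove the entropy accumulation theorem of Dupuis, Fawzi and Renner. The theorem bounds the smooth min- and max-entropy of the output of a finite-dimensional sequential process, subject to Markov conditions, in terms of an affine bound on the von Neumann entropy of one step. Here we give a short proof that works on the system purifying the outputs. On that system, the Rényi chain rule behind the original argument reduces to the fact that a partial trace can be taken in stages, and the observed statistics enter as scalar weights. Both bounds come from one recursion. They hold for quantum outputs and quantum side information, under the original hypotheses and with a second-order constant smaller than the original one.

## 1 Introduction

The randomness that can be extracted from a system $A$ against an observer holding $B$ is measured by the smooth min-entropy $H^\varepsilon_{\min}(A|B)$. The information the observer needs to recover $A$ is measured by the smooth max-entropy $H^\varepsilon_{\max}(A|B)$. For $n$ independent copies of a state, both equal $nH(A|B)+O(\sqrt n)$, where $H$ is the von Neumann entropy. This is the quantum Asymptotic Equipartition Property [TCR09].

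The *entropy accumulation theorem* [DFR20, Theorem 4.4] dispenses with independence. The pairs $A_iB_i$ are emitted by channels $\mathcal M_1,\dots,\mathcal M_n$ that share a memory, which may initially be entangled with a system $E$. Each pair determines a classical test result $X_i$, and the Markov conditions $A_1^{i-1}\leftrightarrow B_1^{i-1}E\leftrightarrow B_i$ are assumed. Suppose that an affine function $f$ of the distribution of $X_i$ bounds the entropy of each step from below. Then, conditioned on an event on which the observed frequencies give $f\geqslant h$,

$$H^\varepsilon_{\min}(A_1^n|B_1^nE)>nh-c\sqrt n .$$

Here $c$ depends only on $\varepsilon$, $f$, the dimensions of the $A_i$ and the probability of the event. There is a matching upper bound on the max-entropy.

In this work we give a shorter proof of the full statement (Theorem 4.3). Purify the process, and let $C_i$ be the system that purifies $A_1^iB_1^iE$ after step $i$. We follow the operator

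$$\tau_i=\Big(\operatorname{tr}_{A_1^i}\rho_{A_1^iC_i}^{1/\alpha}\Big)^{\alpha}$$

on $C_i$. The operation $\omega\mapsto(\operatorname{tr}_A\omega^{1/\alpha})^\alpha$ can be applied one system at a time. The Markov conditions remain true when the side information is replaced by the purifying system, and there they imply that this operation commutes with discarding $B_i$. Hence *$\tau_i$ is obtained by feeding $\tau_{i-1}$ into step $i$ and applying the operation to $A_i$*. Since $f$ constrains that step on every input, an induction gives the theorem.

Our outline, which is to bound an exponential moment and then smooth, is that of [TCR09, DFR20]. Indeed, $\operatorname{tr}\tau_i$ encodes the sandwiched Rényi entropy used in [DFR20], by a duality of Tomamichel, Berta and Hayashi [TBH14]. The saving comes from keeping the operator rather than only its trace.

| Task | In [DFR20] | Here |
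|---|---|---|
| Splitting into steps | Variational formula and chain rules (A.1, B.2, 3.1–3.5) | Lemma 3.2 |
| Statistics and conditioning | Auxiliary entangled registers, a second Markov verification, and a further chain rule after twirling (4.5, 4.6, B.3, B.5–B.7) | Scalar weights on the blocks of $\tau_i$ |
| One step | Rényi continuity and duality (B.8, B.9) | One scalar random variable (Claim 4.5, Lemma A.1) |
| Smoothing | B.4 and B.10, using Rényi data processing and an external smoothing lemma | An explicit vector (Lemma B.1) |

The results we quote are standard and are stated in Section 2. No chain rule or data processing inequality for Rényi entropies is among them.

Later versions of the theorem [DF19, AHT25, WBF26] give sharper finite-size bounds, using the chain rule of [DFR20] or further chain rules. Other accumulation theorems have different hypotheses and rest on channel divergences [MFSR24] or multi-index Schatten norms [FKRV25, SR26]. Closest to our argument is the quantum probability estimation of Knill, Zhang and Fu [KZF18], who chain weighted sandwiched Rényi powers and obtain the min-entropy bound for classical outputs. We take the idea of multiplicative weights from them. It also underlies the weighted entropies of Van Himbeeck and Brown (see [AHT25]).

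The operation $(\operatorname{tr}_A\omega^{1/\alpha})^\alpha$ is known from Sibson's identity [Sib69, SW13] and from the Minkowski trace inequality of Carlen and Lieb [CL99]. Jenčová and Ruskai [JR10] showed that the latter has the same equality conditions as strong subadditivity. Our commutation step is the easy direction of this fact, at the level of operators. Our contribution is its use, on the purifying system, to prove entropy accumulation.

**Paper organisation:** Section 2 fixes notation and lists the facts we quote. Section 3 proves the recursion, and Section 4 states and proves the theorem. Section 5 contains closing remarks. Two short auxiliary lemmas are proved in the appendices.

## 2 Preliminaries

### 2.1 Notation

All Hilbert spaces are finite-dimensional, and identity factors are usually omitted.

| Symbol | Meaning |
|---|---|
| $A_1^i$ | The systems $A_1,\dots,A_i$ (trivial for $i=0$) |
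| $\psi_A$ | Marginal on $A$ of $\lvert\psi\rangle\langle\psi\rvert$, also for unnormalised vectors |
| $\sigma^r$ | Power of $\sigma\geqslant0$ taken on its support, for any real $r$ |
| $\alpha'$ | $(\alpha-1)/\alpha$ |
| $\delta_x$ | Point distribution at $x$ |
| $\log$ | Binary logarithm |

An operator is *classical on $X$* if it is block diagonal with respect to the basis $\{|x\rangle\}$ of $X$. By the Schmidt decomposition, the two marginals of a vector $|\psi\rangle_{AC}$ have the same non-zero eigenvalues, and

$$\psi_A^r|\psi\rangle=\psi_C^r|\psi\rangle\qquad(r\in\mathbb R).\tag{1}$$

### 2.2 Background on quantum Markov chains

Strong subadditivity [LR73] states that

$$I(A:C|B)=H(AB)+H(BC)-H(B)-H(ABC)\geqslant0 .$$

We write $A\leftrightarrow B\leftrightarrow C$ when equality holds. By [HJPW04], this is equivalent to the existence of a decomposition

$$B\cong\bigoplus_j a_j\otimes c_j,\qquad \rho_{ABC}\cong\bigoplus_j\xi_j\otimes\eta_j,\tag{2}$$

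with $\xi_j\geqslant0$ on $Aa_j$ and $\eta_j\geqslant0$ on $c_jC$.

### 2.3 Entropic quantities

Let $\rho_{AB}$ be a state and $\varepsilon\in(0,1)$. Call $\tilde\rho\geqslant0$ *$\varepsilon$-close* to $\rho$ if $\operatorname{tr}\tilde\rho\leqslant1$ and $\|\rho^{1/2}\tilde\rho^{1/2}\|_1^2\geqslant1-\varepsilon^2$. By Uhlmann's theorem, $\|\rho^{1/2}\tilde\rho^{1/2}\|_1$ is at least the overlap of any purifications of $\rho$ and $\tilde\rho$. With $\tilde\rho$ ranging over $\varepsilon$-close operators and $\sigma_B$ over states,

$$H^\varepsilon_{\min}(A|B)_\rho=\sup_{\tilde\rho,\sigma}\,\sup\{\lambda:\tilde\rho_{AB}\leqslant2^{-\lambda}\mathrm{id}_A\otimes\sigma_B\},$$

$$H^\varepsilon_{\max}(A|B)_\rho=\log\inf_{\tilde\rho}\sup_\sigma\big\|\tilde\rho_{AB}^{1/2}\sigma_B^{1/2}\big\|_1^2 .$$

For a pure state on $ABC$ we have [TCR10]

$$H^\varepsilon_{\max}(A|B)=-H^\varepsilon_{\min}(A|C),\qquad H^\varepsilon_{\min}(A|B)\geqslant-\log\dim A.\tag{3}$$

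For $\rho,\sigma\geqslant0$ we abbreviate the sandwiched trace functional [MDSFT13, WWY14] by

$$Q_\alpha(\rho\|\sigma)=\operatorname{tr}\big[(\sigma^{-\alpha'/2}\rho\,\sigma^{-\alpha'/2})^\alpha\big].$$

With our convention on powers, it is always finite. Comparing the two marginals of a vector shows that, if $|\psi\rangle$ purifies $\rho$ with purifying system $C$, then

$$Q_\alpha(\rho\|\sigma)=\operatorname{tr}\chi_C^\alpha\qquad\text{for }|\chi\rangle=\sigma^{-\alpha'/2}|\psi\rangle.\tag{4}$$

For a state $\rho$ and $s\in(0,1]$,

$$Q_{1+s}(\rho\|\sigma)\leqslant\operatorname{tr}(\rho^{1+s}\sigma^{-s}),\qquad Q_{\frac1{1+s}}(\rho\|\sigma)\leqslant\big(\operatorname{tr}\rho^{1-s}\sigma^{s}\big)^{\frac1{1+s}}.\tag{5}$$

The first bound is the Araki–Lieb–Thirring inequality $\operatorname{tr}(YXY)^r\leqslant\operatorname{tr}(X^rY^{2r})$, valid for $X,Y\geqslant0$ and $r\geqslant1$ [Ara90]. The second is Hölder's inequality $\|\sigma^{s/2}\rho^{1/2}\|_{2/(1+s)}\leqslant\|\sigma^{s/2}\rho^{(1-s)/2}\|_2\,\|\rho^{s/2}\|_{2/s}$, whose last factor equals $1$.

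## 3 Recursion on the purifying system

This section contains the only use of the Markov conditions.

**Definition 3.1.** For $\alpha>0$, the *$\alpha$-partial trace* of $\omega_{AC}\geqslant0$ is

$$\operatorname{tr}^{(\alpha)}_A(\omega)=\big(\operatorname{tr}_A\omega^{1/\alpha}\big)^\alpha .$$

This map is not linear, but the following properties can be read off from the definition.

1. It can be taken in stages: $\operatorname{tr}^{(\alpha)}_{A_1A_2}=\operatorname{tr}^{(\alpha)}_{A_2}\circ\operatorname{tr}^{(\alpha)}_{A_1}$.
2. It commutes with isometries acting on $C$ and with multiplication by positive scalars.
3. It acts blockwise. If $C=\bigoplus_ja_j\otimes c_j$, with $\xi_j\geqslant0$ on $Aa_j$ and $\eta_j\geqslant0$ on $c_j$, then it maps $\bigoplus_j\xi_j\otimes\eta_j$ to $\bigoplus_j\operatorname{tr}^{(\alpha)}_A(\xi_j)\otimes\eta_j$.

Moreover, for a vector $|\psi\rangle_{ABC}$,

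$$\operatorname{tr}^{(\alpha)}_A(\psi_{AC})=\chi_C^\alpha\qquad\text{for }|\chi\rangle=\psi_B^{-\alpha'/2}|\psi\rangle.\tag{6}$$

Indeed, (1) gives $|\chi\rangle=\psi_{AC}^{-\alpha'/2}|\psi\rangle$, so that $\chi_{AC}=\psi_{AC}^{1-\alpha'}=\psi_{AC}^{1/\alpha}$.

**Lemma 3.2.** *Let $\alpha>0$, let $|\psi\rangle_{A_1B_1C}$ be a unit vector, and let $V$ be an isometry from $C$ to $A_2B_2C'$. If $|\psi'\rangle=V|\psi\rangle$ satisfies $A_1\leftrightarrow B_1\leftrightarrow B_2$, then*

$$\operatorname{tr}^{(\alpha)}_{A_1A_2}(\psi'_{A_1A_2C'})=\operatorname{tr}^{(\alpha)}_{A_2}\big(\operatorname{tr}_{B_2}V\tau V^\dagger\big),\qquad\text{where }\tau=\operatorname{tr}^{(\alpha)}_{A_1}(\psi_{A_1C}).$$

*Proof.* Put $D=A_2C'$. Complementary subsystems of $\psi'$ have equal entropy, so $I(A_1:B_2|D)=I(A_1:B_2|B_1)=0$. Hence $\psi'_{A_1DB_2}=\bigoplus_j\xi_j\otimes\eta_j$ as in (2), for a decomposition of $D$. Using property 3 twice and then property 2,

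$$\operatorname{tr}^{(\alpha)}_{A_1}(\psi'_{A_1D})=\bigoplus_j\operatorname{tr}^{(\alpha)}_{A_1}(\xi_j)\otimes\operatorname{tr}_{B_2}\eta_j=\operatorname{tr}_{B_2}\operatorname{tr}^{(\alpha)}_{A_1}(\psi'_{A_1DB_2})=\operatorname{tr}_{B_2}V\tau V^\dagger .$$

Now apply $\operatorname{tr}^{(\alpha)}_{A_2}$ and use property 1. ∎

## 4 Entropy accumulation

The setting is that of [DFR20]. For $i=1,\dots,n$, let $\mathcal M_i=\mathcal T_i\circ\mathcal M_i'$ be a channel from $R_{i-1}$ to $X_iA_iB_iR_i$. Here $\mathcal M'_i$ is any channel from $R_{i-1}$ to $A_iB_iR_i$, and $\mathcal T_i$ is a channel of the form

$$\mathcal T_i(\omega)=\sum_{y,z}(\Pi_{A_i,y}\otimes\Pi_{B_i,z})\,\omega\,(\Pi_{A_i,y}\otimes\Pi_{B_i,z})\otimes|t(y,z)\rangle\langle t(y,z)|_{X_i}.\tag{7}$$

The families $\{\Pi_{A_i,y}\}$ and $\{\Pi_{B_i,z}\}$ consist of mutually orthogonal projectors, and $t$ takes values in a finite alphabet $\mathcal X$. We consider states

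$$\rho_{A_1^nB_1^nX_1^nE}=\operatorname{tr}_{R_n}(\mathcal M_n\circ\dots\circ\mathcal M_1)(\rho^0_{R_0E})\tag{8}$$

such that

$$A_1^{i-1}\leftrightarrow B_1^{i-1}E\leftrightarrow B_i\qquad(i=1,\dots,n).\tag{9}$$

An event $\Omega\subseteq\mathcal X^n$ has probability $\rho[\Omega]$, assumed non-zero, and the state conditioned on it is $\rho_{|\Omega}$. The empirical distribution of $x_1^n$ is $\mathsf{freq}(x_1^n)=\frac1n\sum_i\delta_{x_i}$, and $d_A=\max_i\dim A_i$.

**Definition 4.1.** A real function $f$ on the distributions on $\mathcal X$ is a *min-tradeoff function* for $\mathcal M_i$ if

$$f(\nu_{X_i})\leqslant H(A_i|B_iR)_\nu$$

for all $\nu=\mathcal M_i(\omega_{R_{i-1}R})$, where $\omega$ is a state and $R\cong R_{i-1}$. It is a *max-tradeoff function* if the reverse inequality holds for all such $\nu$.

**Remark 4.2.** The inequality then holds for $R$ of any dimension, by strong subadditivity. In the first case, enlarge $R$ to a purification of $R_{i-1}$ and compress it isometrically into a copy of $R_{i-1}$. In the second case, replace $R$ by an uncorrelated system.

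**Theorem 4.3.** *Let $\rho$ satisfy (8) and (9), let $\varepsilon\in(0,1)$ and $h\in\mathbb R$, and let $f$ be affine. If $f$ is a min-tradeoff function for every $\mathcal M_i$ and $f(\mathsf{freq}(x_1^n))\geqslant h$ on $\Omega$, then*

$$H^\varepsilon_{\min}(A_1^n|B_1^nE)_{\rho_{|\Omega}}>nh-c\sqrt n.\tag{10}$$

*If $f$ is a max-tradeoff function for every $\mathcal M_i$ and $f(\mathsf{freq}(x_1^n))\leqslant h$ on $\Omega$, then*

$$H^\varepsilon_{\max}(A_1^n|B_1^nE)_{\rho_{|\Omega}}<nh+c\sqrt n.\tag{11}$$

*In both cases, with $g=\frac12(\max f-\min f)$,*

$$c=2\sqrt{\ln2}\,\big(\log(2d_A)+g\big)\sqrt{1-2\log(\varepsilon\rho[\Omega])}.$$

An affine function takes its extreme values at point distributions, so $g\leqslant\|\nabla f\|_\infty$. Thus $c$ is smaller than the constant

$$2\big(\log(1+2d_A)+\lceil\|\nabla f\|_\infty\rceil\big)\sqrt{1-2\log(\varepsilon\rho[\Omega])}$$

of [DFR20, Theorem 4.4], and that theorem follows.

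We call the two sets of hypotheses the *min case* and the *max case*, and treat them together. Fix $s\in(0,1]$ and put

$$\alpha=\begin{cases}1+s&\text{in the min case,}\\ 1/(1+s)&\text{in the max case,}\end{cases}\qquad\gamma=(\ln2)\big(\log(2d_A)+g\big)^2 .$$

Let $|\psi^0\rangle_{ER_0F_0}$ purify $\rho^0$, and let $V_i:R_{i-1}\to X_iA_iB_iR_iF_i$ be a Stinespring isometry of $\mathcal M_i$. The vector $|\psi^i\rangle=V_i\cdots V_1|\psi^0\rangle$ purifies $\rho_{A_1^iB_1^iE}$, with purifying system $C_i=X_1^iR_iF_0^i$. Define

$$\tau_i=\operatorname{tr}^{(\alpha)}_{A_1^i}\big(\psi^i_{A_1^iC_i}\big).$$

Then $\tau_0$ is a state. Regarding $V_i$ as an isometry from $C_{i-1}$ to $A_iB_iC_i$, we obtain from Lemma 3.2 and (9) that

$$\tau_i=\mathcal F_i(\tau_{i-1}),\qquad\text{where }\mathcal F_i(\omega)=\operatorname{tr}^{(\alpha)}_{A_i}\big(\operatorname{tr}_{B_i}V_i\omega V_i^\dagger\big).\tag{12}$$

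We first show that $\tau_n$ gives little weight to $\Omega$, and then deduce the theorem. Let $\Pi_\Omega$ be the projector onto $X_1^n\in\Omega$.

**Proposition 4.4.** *In either case of Theorem 4.3, $\tau_n$ is classical on $X_1^n$ and*

$$\log\operatorname{tr}(\Pi_\Omega\tau_n)\leqslant-(\alpha-1)nh+|\alpha-1|\,n\gamma s .$$

*Proof.* Let $W_i=\sum_x2^{(\alpha-1)f(\delta_x)}|x\rangle\langle x|_{X_i}$. Claim 4.5 below states that, for every $\omega\geqslant0$ on $C_{i-1}$, the operator $\mathcal F_i(\omega)$ is classical on $X_i$ and

$$\operatorname{tr}\big(W_i\,\mathcal F_i(\omega)\big)\leqslant2^{|\alpha-1|\gamma s}\operatorname{tr}\omega.\tag{13}$$

Suppose that $\tau_{i-1}$ is classical on $X_1^{i-1}$. As $V_i$ does not act on these registers, $\mathcal F_i$ acts on each block of $\tau_{i-1}$ separately, by property 3. Apply (13) to each block, multiply by the value of $W_1\cdots W_{i-1}$ on that block, and sum. By (12) and induction, $\tau_n$ is classical on $X_1^n$ and

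$$\operatorname{tr}(W_1\cdots W_n\,\tau_n)\leqslant2^{|\alpha-1|n\gamma s}.$$

Since $f$ is affine, $W_1\cdots W_n$ takes the value $2^{(\alpha-1)nf(\mathsf{freq}(x_1^n))}$ on the block $x_1^n$. In both cases, this is at least $2^{(\alpha-1)nh}$ on $\Omega$. ∎

It remains to supply the estimate for a single step.

**Claim 4.5.** *For every $\omega\geqslant0$ on $C_{i-1}$, the operator $\mathcal F_i(\omega)$ is classical on $X_i$ and satisfies (13).*

*Proof.* By property 2 we may assume $\operatorname{tr}\omega=1$. Purify $\omega$ with a system $R$ and apply $V_i$. This gives a unit vector $|\nu\rangle_{ABC}$, where $A=A_i$, $B=B_iR$ and $C=C_i$. By (6),

$$\mathcal F_i(\omega)=\chi_C^\alpha,\qquad|\chi\rangle=\nu_B^{-\alpha'/2}|\nu\rangle .$$

By (7), the mutually orthogonal projectors $P_x=\sum_{t(y,z)=x}\Pi_{A_i,y}\otimes\Pi_{B_i,z}$ commute with $\nu_B$ and satisfy $P_x|\nu\rangle=|x\rangle\langle x|_{X_i}|\nu\rangle$. The same relation therefore holds for $|\chi\rangle$. Tracing out $AB$ shows that $\chi_C$, and hence $\mathcal F_i(\omega)$, is classical on $X_i$.

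Put $\sigma_{AB}=\sum_x2^{-f(\delta_x)}P_x\,\nu_B$. Then $\sigma^{-\alpha'/2}|\nu\rangle=W_i^{1/(2\alpha)}|\chi\rangle$. As $W_i$ commutes with $\chi_C$, (4) gives

$$\operatorname{tr}\big(W_i\,\mathcal F_i(\omega)\big)=Q_\alpha(\nu_{AB}\|\sigma).\tag{14}$$

The vector $|\nu\rangle$ lies in the support of $\sigma^{-1}\otimes\nu_C$. Let $U$ be the outcome of measuring the logarithm of this operator on $|\nu\rangle$. (This is the log-likelihood ratio of the Nussbaum–Szkoła distributions [NS09].) By (1),

$$\mathbb E\,2^{rU}=\langle\nu|\sigma^{-r}\otimes\nu_C^r|\nu\rangle=\operatorname{tr}\big(\nu_{AB}^{1+r}\sigma^{-r}\big).\tag{15}$$

Since $f$ is affine and $H(C)_\nu=H(AB)_\nu$,

$$\mathbb E\,U=f(\nu_{X_i})-H(A|B)_\nu .$$

By Remark 4.2, this mean is non-positive in the min case and non-negative in the max case. Using (1) again,

$$\begin{aligned}
\mathbb E\,2^{U}&\leqslant2^{\max f}\langle\nu|\nu_B^{-1}\otimes\nu_C|\nu\rangle=2^{\max f}\operatorname{tr}(\nu_{AC}^0\,\nu_C)\leqslant2^{\max f}d_A,\\
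\mathbb E\,2^{-U}&\leqslant2^{-\min f}\langle\nu|\nu_B\otimes\nu_C^{-1}|\nu\rangle=2^{-\min f}\operatorname{tr}(\nu_{AB}^0\,\nu_B)\leqslant2^{-\min f}d_A .
\end{aligned}$$

Lemma A.1 with $K=2^gd_A$ now gives $\mathbb E\,2^{sU}\leqslant2^{\gamma s^2}$ in the min case and $\mathbb E\,2^{-sU}\leqslant2^{\gamma s^2}$ in the max case. By (5) and (15), the quantity (14) is at most $2^{\gamma s^2}$ or $2^{\gamma s^2/(1+s)}$, respectively. Each of these equals $2^{|\alpha-1|\gamma s}$. ∎

*Proof of Theorem 4.3.* Write $A=A_1^n$, $B=B_1^nE$, $C=C_n$ and $|\psi\rangle=|\psi^n\rangle$, and set

$$p=\rho[\Omega],\qquad m=\operatorname{tr}(\Pi_\Omega\tau_n),\qquad L=\log\frac{2}{\varepsilon^2p^2}.$$

Then $c=2\sqrt{\gamma L}$. The unit vector $|\varphi\rangle=p^{-1/2}\Pi_\Omega|\psi\rangle$ purifies $\rho_{AB|\Omega}$, and $\Pi_\Omega$ commutes with $\tau_n$.

In the min case, take $\sigma_B=\psi_B\geqslant p\,\varphi_B$. By (6), the vector $\sigma_B^{-\alpha'/2}|\varphi\rangle$ has marginal $\Pi_\Omega\tau_n^{1/\alpha}/p$ on $C$. So (4) gives $Q_{1+s}(\varphi_{AB}\|\sigma_B)=m/p^{1+s}$. By Lemma B.1, Proposition 4.4 and $p^{1+s}\geqslant p^2$,

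$$H^\varepsilon_{\min}(A|B)_\varphi>-\frac{\log m+L}{s}\geqslant nh-n\gamma s-\frac Ls.\tag{16}$$

In the max case, $\tau_n^{1+s}=\operatorname{tr}_A\psi_{AC}^{1+s}$ has the same support as $\psi_C$. Hence $\sigma_C=\Pi_\Omega\tau_n/m$ is a state with the same support as $\varphi_C$. The powers of $\sigma_C$ absorb $\Pi_\Omega$, so (5) gives

$$Q_{1+s}(\varphi_{AC}\|\sigma_C)=\frac{Q_{1+s}(\psi_{AC}\|\sigma_C)}{p^{1+s}}\leqslant\frac{\operatorname{tr}(\tau_n^{1+s}\sigma_C^{-s})}{p^{1+s}}=\Big(\frac mp\Big)^{1+s}.$$

By (3), Lemma B.1 and Proposition 4.4,

$$H^\varepsilon_{\max}(A|B)_\varphi=-H^\varepsilon_{\min}(A|C)_\varphi<\frac{(1+s)\log m+L}{s}\leqslant nh+n\gamma s+\frac Ls.\tag{17}$$

If $L\leqslant n\gamma$, the choice $s=\sqrt{L/(n\gamma)}$ turns (16) and (17) into (10) and (11).

If $L>n\gamma$, the bounds hold for dimensional reasons. Since $(\ln2)(1+u)^2\geqslant u$, we have $c\sqrt n>2n\gamma\geqslant2n(\log d_A+g)$. In the min case, $f\leqslant\log d_A$ at any distribution that $\mathcal M_1$ can produce, so $h\leqslant\max f\leqslant\log d_A+2g$. Thus $nh-c\sqrt n<-n\log d_A$. In the max case, likewise, $h\geqslant-\log d_A-2g$ and $nh+c\sqrt n>n\log d_A$. Both bounds then follow from (3). ∎

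## 5 Conclusions

Seen from the purifying system, entropy accumulation is a Chernoff bound, and each hypothesis has a single role. The Markov conditions give the exact recursion (12). The form (7) of the tests lets $f$ act as a scalar weight on the blocks of $\tau_i$. The tradeoff condition fixes the sign of the mean of $U$.

We have not optimised the second-order term, for which see [DF19, AHT25]. Nor does the argument cover the non-signalling setting of [MFSR24], where the decomposition (2) is not available. It would be interesting to find a substitute for Lemma 3.2 there.

## Appendix A: An exponential moment bound

The use of a concave function built from $\cosh$ goes back to [TCR09, Lemma 8]. The coefficient $(\ln2)\log^2(2d_A)$, which the lemma yields for constant $f$, also appears in [SR26, Fact 2.3].

**Lemma A.1.** *Let $U$ be a real random variable with finitely many values, and let $K>0$ satisfy $\mathbb E\,2^U\cdot\mathbb E\,2^{-U}\leqslant K^2$. Then, for $|r|\leqslant1$,*

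$$\log\mathbb E\,2^{rU}\leqslant r\,\mathbb E\,U+r^2(\ln2)\log^2(2K).$$

*Proof.* By symmetry we may take $r>0$. Adding a constant to $U$ changes neither hypothesis nor conclusion, so we may also assume $\mathbb E\,2^U=\mathbb E\,2^{-U}$. Then $Z=U\ln2$ satisfies $1\leqslant\mathbb E\cosh Z\leqslant K\leqslant\cosh\ln(2K)$.

The function $\cosh z\mapsto\cosh rz$ on $[1,\infty)$ has derivative $r\sinh(rz)/\sinh z$. For $z>0$ this is positive, and it is non-increasing because $z\coth z$ increases. The function is thus increasing and concave, and Jensen's inequality gives $\mathbb E\cosh rZ\leqslant\cosh(r\ln(2K))$. By Jensen's inequality again, the arithmetic–geometric mean inequality and $\cosh^2x\leqslant e^{x^2}$,

$$e^{-r\mathbb EZ}\,\mathbb E\,e^{rZ}\leqslant\mathbb E\,e^{-rZ}\cdot\mathbb E\,e^{rZ}\leqslant(\mathbb E\cosh rZ)^2\leqslant e^{r^2\ln^2(2K)} .$$

Taking binary logarithms gives the claim. ∎

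## Appendix B: Smoothing

The following bound is known (see [DFR20, Lemma B.10] and [ABJT19]). We give a direct proof. The resolvent it uses is familiar from Kosaki's variational formula [Kos86], and its second half is an instance of the operator arithmetic–geometric mean inequality [BD93].

**Lemma B.1.** *Let $\rho_{AB}$ and $\sigma_B$ be states with $\operatorname{supp}\rho_B\subseteq\operatorname{supp}\sigma_B$, and let $s\in(0,1]$ and $\varepsilon\in(0,1)$. Then*

$$H^\varepsilon_{\min}(A|B)_\rho>-\frac1s\log\frac{2\,Q_{1+s}(\rho_{AB}\|\sigma_B)}{\varepsilon^2}.$$

*Proof.* Denote the right-hand side by $\log\mu$, and restrict $B$ to the support of $\sigma$. Let $|\psi\rangle_{ABC}$ purify $\rho$, put $\alpha=1+s$, and define

$$|\chi\rangle=\sigma^{-\alpha'/2}|\psi\rangle,\qquad S=\sigma^{1/\alpha},\qquad T=\mu\,\chi_C,\qquad|\phi\rangle=(\mathrm{id}+S^{-1}\otimes T)^{-1}|\psi\rangle .$$

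The vector $|\phi\rangle$ has norm at most $1$. Using $x/(1+x)\leqslant x^s$ for $x\geqslant0$, then $s/\alpha=\alpha'$, and finally (4),

$$1-\langle\psi|\phi\rangle\leqslant\langle\psi|S^{-s}\otimes T^s|\psi\rangle=\mu^s\operatorname{tr}\chi_C^{1+s}=\varepsilon^2/2 .$$

Hence $\phi_{AB}$ is $\varepsilon$-close to $\rho_{AB}$.

The vector $|\kappa\rangle=\sigma^{-1/2}|\phi\rangle$ satisfies $(S+T)|\kappa\rangle=S^{1/2}|\chi\rangle$. Let $k\,|u\rangle_{AB}|v\rangle_C$ be a largest term of its Schmidt decomposition, and put $a=\langle u|S|u\rangle>0$ and $b=\langle v|T|v\rangle$. Taking the inner product with $|u\rangle|v\rangle$ and applying the Cauchy–Schwarz inequality,

$$k(a+b)=\langle u|\langle v|S^{1/2}|\chi\rangle\leqslant\sqrt{ab/\mu}\leqslant\frac{a+b}{2\sqrt\mu}.$$

So $\kappa_{AB}\leqslant k^2\,\mathrm{id}\leqslant\mathrm{id}/(4\mu)$, that is, $\phi_{AB}\leqslant\mathrm{id}_A\otimes\sigma_B/(4\mu)$. Therefore $H^\varepsilon_{\min}(A|B)_\rho\geqslant\log\mu+2$. ∎
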